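# The critical dimension for dominating all Stein–Haff type estimators of an inverse scatter matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a $p\times p$ sample scatter matrix of rank $n<p$, and let $\Sigma^{-1}$ be estimated under squared Frobenius loss. The Stein–Haff identity is suited to estimators $aS^++SG$, where $G$ is a matrix function of the data, and to their symmetrizations. We ask when a single estimator has smaller risk than all of them at every $\Sigma$. In the normal case, a positive definite estimator in closed form dominates every $aS^++SG$, symmetric or not, if $p\ge 5n/4+6$. No estimator does so if $n+3\le p\le 5n/4-C$, where $C$ is an absolute constant. For the symmetrized class the critical ratio $p/n$ is $3/2$, and for the orthogonally invariant subclass it is asymptotically $1$. For elliptically symmetric distributions with a known generator and a finite inverse moment, including the $t$ distributions, we find the first two critical ratios explicitly. They depend on the generator through one number.

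*AMS subject classifications:* 62H12, 62C15, 62C20.

*Keywords:* Elliptically symmetric distributions; Inverse scatter matrix; Moore–Penrose inverse; Ridge estimator; Simultaneous domination; Stein–Haff identity.

## 1. Introduction

Inverse scatter matrices enter discriminant rules, Mahalanobis distances and portfolio weights, and they often have to be estimated from fewer observations than variables. The decision theory of the problem goes back to Stein [18], Efron and Morris [5] and Haff [7]. Its main tool is the Stein–Haff identity, which gives an unbiased estimate of a difference of risks. The identity was carried to elliptical distributions by Kubokawa and Srivastava [11], and to singular Wishart matrices by Kubokawa and Srivastava [12], Konno [9] and Chételat and Wells [2].

Fourdrinier, Mezoued and Wells [6] combined the two extensions. They gave conditions under which an estimator $aS^++SG$ improves on a multiple $aS^+$ of the Moore–Penrose inverse. These conditions exclude the $t$ distributions. They also noted that ridge estimators lie outside their class, and called for a comparison of the two.

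Estimators of full rank have been studied from two directions. Kubokawa and Srivastava [12] showed that certain ridge estimators improve on a multiple of $S^+$, working with the Efron–Morris loss and its variants. Asymptotic results were obtained by Kubokawa and Inoue [10], Wang et al. [19] and Bodnar, Derumigny and Parolya [1], alongside the nonlinear shrinkage theory of Ledoit and Péché [13], Ledoit and Wolf [14] and Lin and Pan [15]. The exact results compare an estimator with one reference estimator. The asymptotic results restrict the spectrum of $\Sigma$ and compare shrinkage rules with one another. Here we compare one estimator with the whole class of [6], for every $\Sigma$ and in finite samples.

We observe
$$X=\theta+\Sigma^{1/2}Z_0,\qquad U=\Sigma^{1/2}Z, \tag{1.1}$$
where $\theta\in\mathbb R^p$ and the positive definite matrix $\Sigma$ are unknown and the law of $(Z_0,Z)$ is known. The $p\times n$ matrix $Z$ has rank $n<p$, and $OZ$ has the law of $Z$ for every orthogonal $O$. The elliptical model of [6] is the case where $(Z_0,Z)$ has a density
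$$f(\|z_0\|^2+\|z\|^2). \tag{1.2}$$
Model (1.1) also covers $n$ independent centered elliptical observations. Put
$$\Omega=\Sigma^{-1},\quad S=UU^\top,\quad P=SS^+,\quad \bar P=I_p-P,\quad q=p-n,\quad \delta=q/n .$$

The risk of an estimator $\hat\Omega$ is $R(\hat\Omega)=E\|\hat\Omega-\Omega\|^2$, with the Frobenius norm. For symmetric estimators this is the risk used in [6]. For the others we keep the norm, since $\operatorname{tr}(\hat\Omega-\Omega)^2$ is not bounded below. It is convenient to work with the *gain*
$$\Gamma(\hat\Omega)=\|\Omega\|^2-R(\hat\Omega)=E\big[2\langle\hat\Omega,\Omega\rangle-\|\hat\Omega\|^2\big].$$

Write $S=H_1LH_1^\top$, with $H_1^\top H_1=I_n$ and $L=\operatorname{diag}(l_1,\dots,l_n)$ in decreasing order. We consider three nested classes.

- $\mathcal C_0$ consists of the orthogonally invariant estimators $H_1\phi(L)H_1^\top$, with $\phi(L)$ diagonal.
- $\mathcal C_1$ consists of all estimators $aS^++SG(X,S)$. Equivalently, $\bar P\hat\Omega=0$. This is the class of [6].
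- $\mathcal C_2$ consists of all estimators with $\bar P\hat\Omega\bar P=0$. Its symmetric members that are functions of $(X,S)$ are the symmetrizations of the members of $\mathcal C_1$.

Let $\Gamma_k(\Sigma)>0$ be the supremum of the gain over $\mathcal C_k$ at $\Sigma$, and define
$$\rho_k=\sup_{\hat\Omega}\ \inf_{\theta,\Sigma}\ \frac{\Gamma(\hat\Omega)}{\Gamma_k(\Sigma)}, \tag{1.3}$$
where the supremum is over all estimators. If $\rho_k>1$, one estimator has strictly smaller risk than every member of $\mathcal C_k$ at every parameter value. If $\rho_k<1$, no estimator is as good as all of them. The requirement is severe: $\mathcal C_1$ contains $SS^+\Sigma_0^{-1}$ for every $\Sigma_0$, so one has to beat a competitor that was told the true matrix.

We determine $\rho_1$ and $\rho_2$ in model (1.2) up to a factor $1+O(1/n)$, when $p/n$ stays in a compact subset of $(1,\infty)$ and $E\|Z\|^{-4}<\infty$. For the normal distribution our conclusions are as follows, with $C$ an absolute constant.

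| Class | One estimator dominates all members if | No estimator does if |
|---|---|---|
| $\mathcal C_0$ | $p/n\to c\in(1,\infty)$ and $n$ is large | |
| $\mathcal C_1$ | $p\ge 5n/4+6$ | $n+3\le p\le 5n/4-C$ |
| $\mathcal C_2$ | $p\ge 3n/2+9/2$ | $n+3\le p\le 3n/2-C$ |

We also show that, under normality, a symmetric function of $S$ can have an unbiased estimate of its gain only if it belongs to $\mathcal C_2$. So for $p\ge 3n/2+9/2$, one explicit estimator dominates every such function that the method of unbiased risk estimation can reach.

Section 2 treats $\mathcal C_1$ and $\mathcal C_2$ and gives an exact comparison with ridge estimators. Section 3 treats $\mathcal C_0$. Section 4 computes the critical ratios for several distributions, and Section 5 has some closing comments. The supporting results are proved in the Appendix.

Throughout, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $x_+=\max(x,0)$. We write
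$$T=\operatorname{tr}(P\Omega),\qquad \bar T=\operatorname{tr}(\bar P\Omega),\qquad \alpha=E\|P\Omega P\|^2,\qquad \beta=E\|P\Omega\bar P\|^2 .$$

## 2. Stein–Haff type estimators

The Stein–Haff identity removes $\Omega$ from $E\operatorname{tr}(\Omega SG)$ when $G$ is sufficiently regular. A symmetric member of $\mathcal C_2$ is the symmetric part of $SG$ with $G=S^+\hat\Omega(2I_p-P)$, so the identity covers the regular symmetric members of this class. The following proposition, proved in Appendix A.3, shows that no identity of this kind can go further.

**Proposition 2.1.** *In the normal model with $p>n$, let $\hat\Omega(S)$ be symmetric with finite risk. Suppose that an integrable statistic $g(S)$ satisfies $E\,g(S)=E\operatorname{tr}(\Omega\hat\Omega)$ for all $\Sigma$. Then $\bar P\hat\Omega\bar P=0$ almost surely.*

At a given $\Sigma$, the best members of $\mathcal C_1$ and $\mathcal C_2$ are the orthogonal projections $P\Omega$ and $\Omega-\bar P\Omega\bar P$. Hence
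$$\Gamma_k(\Sigma)=\alpha+k\beta,\qquad k=1,2. \tag{2.1}$$
The second projection is symmetric, so restricting $\mathcal C_2$ to symmetric estimators changes nothing.

The law of $Z$ enters our results through
$$D=v^\top(Z^\top Z)^{-1}v,$$
where $v$ is uniform on the unit sphere of $\mathbb R^n$ and independent of $Z$. When $ED^2<\infty$, set
$$a_\star=\frac{ED}{ED^2},\qquad \eta=\frac{(ED)^2}{ED^2}\in(0,1],\qquad \hat T=a_\star\operatorname{tr}S^+ . \tag{2.2}$$
In the normal case $D\sim1/\chi^2_{q+1}$. For $q\ge4$ this gives $a_\star=q-3$ and $\eta=(q-3)/(q-1)$.

The next lemma, proved in Appendix A.1, replaces the Stein–Haff identity. It does not eliminate $\Omega$. It links the quantities in (2.1) to $\bar T$, which measures the part of $\Omega$ that the three classes ignore.

**Lemma 2.1.** *In model (1.1),*
$$E[T\bar T]=q\alpha+(q-1)\beta,\qquad ET^2\le n\alpha. \tag{2.3}$$
*If $ED^2<\infty$, then also*
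$$E[\hat T\mid P]=\eta T,\qquad E[\hat T^2\mid P]\le\eta T^2. \tag{2.4}$$

Let $z_1=\max(\delta,\sqrt\delta)$ and $z_2=(\delta+\sqrt{\delta^2+4\delta})/2$. For $k=1,2$ we propose the positive definite estimator
$$\hat\Omega_k=\hat T\Big(\frac1n\,P+\frac{z_k}{q}\,\bar P\Big). \tag{2.5}$$
Put $e_k=1+2z_k-z_k^2/\delta$. Since $z_2^2=\delta(1+z_2)$, we have
$$e_1=\begin{cases}2\sqrt\delta,&\delta\le1,\\ 1+\delta,&\delta\ge1,\end{cases}\qquad e_2=\frac{\delta+\sqrt{\delta^2+4\delta}}2 . \tag{2.6}$$
In both cases $z_k\ge\delta$, $z_k^2\ge\delta$ and $2z_k\ge ke_k$.

**Theorem 2.1.** *Assume (1.1) and $ED^2<\infty$. For $k=1,2$ and every $\Sigma$,*
$$\Gamma(\hat\Omega_k)\ \ge\ \eta\Big(1-\frac1q\Big)e_k\,\Gamma_k(\Sigma). \tag{2.7}$$
*In particular, if $\eta(1-1/q)e_k>1$, then $\hat\Omega_k$ has strictly smaller risk than every member of $\mathcal C_k$ at every $(\theta,\Sigma)$.*

**Proof.** Write $z=z_k$. By (2.4), and then by the identity in (2.3),
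$$\begin{aligned}
\Gamma(\hat\Omega_k)&=E\Big[2\hat T\Big(\frac Tn+\frac{z\bar T}q\Big)-\hat T^2\Big(\frac1n+\frac{z^2}q\Big)\Big]\\
&\ge\eta\Big[\Big(1-\frac{z^2}\delta\Big)\frac{ET^2}n+\frac{2z}q\,E[T\bar T]\Big]\\
&=\eta\Big[\Big(1-\frac{z^2}\delta\Big)\frac{ET^2}n+2z\alpha+2z\Big(1-\frac1q\Big)\beta\Big].
\end{aligned}$$
As $z^2\ge\delta$ and $ET^2/n\le\alpha$, the last bracket is at least $e_k\alpha+2z(1-1/q)\beta$. Now use $2z\ge ke_k$ and (2.1). □

**Corollary 2.1.** *In the normal model, $\hat\Omega_1$ strictly dominates every member of $\mathcal C_1$ if $p\ge5n/4+6$, and $\hat\Omega_2$ strictly dominates every member of $\mathcal C_2$ if $p\ge3n/2+9/2$.*

**Proof.** Here $\eta(1-1/q)=1-3/q$, so we need $e_k>q/(q-3)$.

Let $k=1$ and $q\ge n/4+6$. If $\delta\ge1$, then $e_1\ge2>q/(q-3)$. If $\delta\le1$, the condition reads $4(q-3)^2>qn$, which holds because $(q-3)^2>q(q-6)$.

Let $k=2$. Since $\delta=e_2^2/(1+e_2)$, the condition reads $(q-3)(2q-3)>qn$. This holds when $2q-9\ge n$. □

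**Remark 2.1.** For $p\ge2n$, the estimator $\hat\Omega_1$ is the scalar matrix $(\hat T/n)I_p$. It makes no use of the sample eigenvectors. In the normal case with $q\ge4$, its gain is nevertheless at least $(1-3/q)\,p/n$ times that of any member of $\mathcal C_1$. The value $\hat T/n$ is then a finite sample form of the reciprocal of the null space eigenvalue that Ledoit and Péché [13] obtained for estimating $\Sigma$.

We now show that Theorem 2.1 is sharp. Under (1.2), write $Z=r\Theta$, where $r=\|Z\|$ and $\Theta$ is uniform on the unit sphere and independent of $r$. If $Er^{-4}<\infty$, put
$$\bar\eta=(Er^{-2})^2/Er^{-4}.$$
The variable $D$ is $r^{-2}$ times an independent factor whose law does not depend on $f$. So $\eta/\bar\eta$ is at most one and does not depend on $f$. Comparing with the normal distribution shows, for $q\ge4$, that $ED^2<\infty$ and
$$\frac{q-3}{q-1}\,\bar\eta\le\eta\le\bar\eta. \tag{2.8}$$

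Two lemmas are needed, both proved in Appendix A.2. The first bounds what any estimator can achieve. The second describes the least favorable matrices, for which $\Sigma$ has one small eigenvalue and is otherwise spherical.

**Lemma 2.2.** *Let $\Lambda(\Sigma)=\alpha+E\bar T^2/q$. In model (1.1), $\rho_k\le\Lambda(\Sigma)/\Gamma_k(\Sigma)$ for every $\Sigma$ and $k=0,1,2$. Under (1.2) with $Er^{-4}<\infty$, the right side may be multiplied by $\bar\eta$.*

**Lemma 2.3.** *For every $x\ge0$ there is a matrix $\Omega=I_p+\omega uu^\top$, with $\omega\ge0$ and $\|u\|=1$, for which $E\bar T=q(1+x)$. For this matrix, $w=ET-n\ge0$ and $s^2=\operatorname{Var}T=\operatorname{Var}\bar T$ satisfy*
$$\alpha=n+2w+w^2+s^2,\qquad \beta=xqw-s^2,\qquad s^2\le\frac{4\beta}q, \tag{2.9}$$
$$w(1+w+xq)=xn+\frac{2\beta}q. \tag{2.10}$$

**Theorem 2.2.** *Let $k=1$ or $2$.*

(i) *There is an absolute constant $C$ such that, in any model (1.1) with*
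$$n+3\le p\le(1+k/4)\,n-C,$$
*no estimator is at least as good as every member of $\mathcal C_k$.*

(ii) *Under (1.2) with $Er^{-4}<\infty$, as $n\to\infty$,*
$$\rho_k=\eta\,e_k\,\{1+O(1/n)\},$$
*uniformly in $f$ and for $p/n$ in a compact subset of $(1,\infty)$. The estimator $\hat\Omega_k$ attains this value.*

**Proof.** (i) Take $x=1$ in Lemma 2.3. By (2.9), $\beta\ge q^2w/(q+4)$ and
$$\Lambda=\alpha+4q+s^2/q\le\alpha+4q+4\beta/q^2 .$$
Since $q\ge3$, it follows that
$$\Gamma_k-\Lambda\ge\Big(k-\frac4{q^2}\Big)\beta-4q\ge\frac{kq^2-4}{q+4}\,w-4q .$$
This is positive if $w>w_0$, where $w_0=4q(q+4)/(kq^2-4)$.

For $q\ge3$ we have $w_0=4/k+O(1/q)$. Hence $w_0(1+w_0+q)\le4q/k+C'$ with $C'$ absolute. On the other hand, (2.10) gives $w(1+w+q)\ge n$. So $w>w_0$ whenever $n>4q/k+C'$, and then $\rho_k<1$ by Lemma 2.2.

(ii) The lower bound is (2.7). For the upper bound take $x=z_k/\delta-1$, which is nonnegative and bounded. If $x=0$, then $\Omega=I_p$ and $w=0$. Otherwise (2.10) and $\beta\le xqw$ give $w\le n/(q-2)$. In either case $w=O(1)$, $\beta=O(n)$ and $s^2=O(1)$. Returning to (2.9) and (2.10), we get
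$$\alpha=n+O(1),\qquad\beta=xn+O(1),\qquad\Lambda=n+q(1+x)^2+O(1).$$
Therefore
$$\frac{\Lambda}{\Gamma_k}=\frac{1+z_k^2/\delta}{1+k(z_k/\delta-1)}+O(1/n)=e_k+O(1/n).$$
For $k=1$ the last equality is immediate from (2.6). For $k=2$ the fraction is $(2+z_2)/(1+2/z_2)=z_2$. Lemma 2.2 and (2.8) complete the proof. □

Below the critical dimension the members of $\mathcal C_2$ can still be improved one at a time, all by the same correction. Lemma 2.1 also gives an exact comparison of the kind called for in [6]. By Proposition 2.1, it could not have been obtained from an unbiased estimate of the gain of a ridge estimator.

**Corollary 2.2.** *Assume (1.1) and $ED^2<\infty$.*

(i) *Adding $(\hat T/n)\bar P$ to a member of $\mathcal C_2$ with finite risk lowers its risk by at least $\eta\{q\alpha+2(q-1)\beta\}/n>0$. Hence every member of $\mathcal C_2$ with finite risk is inadmissible.*

(ii) *Let $\varphi=q\hat T/(pn)$, and let $\hat\lambda>0$ be any statistic. The ridge estimator $\hat\Omega=\varphi\hat\lambda\,(S+\hat\lambda I_p)^{-1}$ satisfies*
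$$\Gamma(\hat\Omega)\ge\eta\,\frac{q(q-1)}{pn}\,\Gamma_2(\Sigma).$$
*In the normal model it strictly dominates every member of $\mathcal C_2$ if $p\ge2.62\,n+3$.*

**Proof.** (i) The correction is orthogonal to the estimator. So the risk decreases by
$$E\big[2\hat T\bar T/n-q\hat T^2/n^2\big],$$
and Lemma 2.1 gives the bound.

(ii) We have $\varphi\bar P\preceq\hat\Omega\preceq\varphi I_p$. By Lemma 2.1,
$$\Gamma(\hat\Omega)\ge E[2\varphi\bar T-p\varphi^2]\ge\frac{\eta q}{pn}\{q\alpha+2(q-1)\beta\},$$
which implies the stated bound. In the normal case the factor is $q(q-3)/(pn)$. If $q\ge1.62\,n+3$, then $q(q-3)\ge qn+0.62\,qn>qn+n^2=pn$. □

## 3. Orthogonally invariant estimators

The competitors used in Theorem 2.2 know the eigenvectors of $\Sigma$. The members of $\mathcal C_0$ can only be tuned to its eigenvalues, and in the normal case this lowers the critical ratio to one.

**Theorem 3.1.** *Let $(Z_0,Z)$ be $\sqrt V$ times a standard normal array, where $V>0$ is independent of the array and $EV^{-2}<\infty$. If $p/n\to c\in(1,\infty)$, then*
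$$\rho_0=\eta\,\frac pn\,\{1+o(1)\}.$$
*In particular, in the normal model and for all large $n$, one estimator has strictly smaller risk than every member of $\mathcal C_0$ at every $\Sigma$.*

We construct the estimator by pooling Stein's raw eigenvalue estimates [18] over blocks. For $1\le j<n$, let
$$u_j=l_j-l_{j+1},\qquad A_j=\sum_{i\le j}\frac{q-1}{l_i}+\sum_{i\le j<i'\le n}\frac2{l_i-l_{i'}} . \tag{3.1}$$
Put $b=\lfloor n^{9/10}\rfloor$, $\kappa_-=q^2/(30p)$ and $\kappa_+=9p$.

The positive multiples of $4b$ not exceeding $n-2b$ are called *centers*. The *cut* attached to a center $i$ is the index $j$ with $|j-i|<b$ for which $u_j$ is largest. If $j<j'$ are consecutive cuts and $j<i\le j'$, let $\psi_i$ be the point of $[0,\kappa_+/l_n]$ nearest to $(A_{j'}-A_j)/(j'-j)$. For the remaining indices, of which there are at most $12b$, let $\psi_i=0$. Finally, set
$$\psi_0=\max\Big\{\Big(\frac1n\sum_{i=1}^n\psi_i^2\Big)^{1/2},\ \frac{\kappa_-}{l_n}\Big\},\qquad \hat\Omega_0=H_1\operatorname{diag}(\psi_1,\dots,\psi_n)H_1^\top+\psi_0\bar P .$$

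Let $h_i$ be the columns of $H_1$. Put $\xi_i=h_i^\top\Omega h_i$ and $d_i=E[\xi_i\mid L,P]$, and let $m$ be the largest eigenvalue of $P\Omega P$. Consistency of nonlinear shrinkage is known under conditions on the spectrum [1,14,15]. We need a version that is uniform over all $\Sigma$, which is proved in Appendix A.4.

**Lemma 3.1.** *In the normal model,*
$$0\le d_1\le\dots\le d_n\le m,\qquad E[\bar T\mid L]\ge q\,E[d_n\mid L]. \tag{3.2}$$
*If $p/n\to c\in(1,\infty)$, then uniformly in $\Sigma$,*
$$E\sum_{i=1}^n(\psi_i-d_i)^2=o(n)\,Em^2,\qquad E(\psi_0-d_n)_+^2=o(1)\,Em^2,\qquad E\psi_0^2\asymp Em^2 . \tag{3.3}$$

**Proof of Theorem 3.1.** At $\Sigma=I_p$ we have $\Gamma_0=n$ and $\Lambda=p$. The upper bound follows from Lemma 2.2 and (2.8).

For the lower bound, first let $V=1$ and write $J=E\sum_{i\le n}d_i^2$. A member of $\mathcal C_0$ has gain $E\sum_i(2\phi_id_i-\phi_i^2)$, so $\Gamma_0(\Sigma)\le J$. Since $\psi_0$ is a nonnegative function of $L$, Lemma 3.1 and the Cauchy–Schwarz inequality give
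$$\begin{aligned}
\Gamma(\hat\Omega_0)&=J-E\sum_{i=1}^n(\psi_i-d_i)^2+E[2\psi_0\bar T-q\psi_0^2]\\
&\ge J-o(n)Em^2+q\,E[\psi_0^2-2\psi_0(\psi_0-d_n)_+]\\
&\ge J+\{q-o(n)\}E\psi_0^2 .
\end{aligned}$$
Also $n\psi_0^2\ge\sum_{i=1}^n\psi_i^2$, so (3.3) and the triangle inequality give $J\le\{1+o(1)\}\,nE\psi_0^2$. Hence $\Gamma(\hat\Omega_0)\ge\{p/n-o(1)\}J$, uniformly in $\Sigma$.

Now let $V$ be general, and keep $J$ as computed in the normal model. Given $V$, a member of $\mathcal C_0$ is a member of $\mathcal C_0$ applied to normal data, so $\Gamma_0(\Sigma)\le J$ still holds. The estimator $\hat\Omega_0$ is homogeneous of degree $-1$ in $S$. Therefore the gain of $(EV^{-1}/EV^{-2})\,\hat\Omega_0$ is $(EV^{-1})^2/EV^{-2}$ times the normal gain of $\hat\Omega_0$. This factor equals $\eta(q-1)/(q-3)$, which proves the result. □

## 4. Examples of elliptically symmetric distributions

Suppose that $\eta\to\eta_\infty>0$ in model (1.2). By Theorem 2.2, solving $\eta_\infty e_k=1$ gives the critical limits of $p/n$:
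$$c_1=\begin{cases}1+\dfrac1{4\eta_\infty^2},&\eta_\infty\ge1/2,\\[2mm] \dfrac1{\eta_\infty},&\eta_\infty\le1/2,\end{cases}\qquad c_2=1+\frac1{\eta_\infty(1+\eta_\infty)} . \tag{4.1}$$
If $p/n\to c\in(1,\infty)$, simultaneous domination of $\mathcal C_k$ is eventually possible when $c>c_k$ and eventually impossible when $c<c_k$. For variance mixtures of normals, Theorem 3.1 adds $c_0=1/\eta_\infty$. In the examples we take $q\ge4$.

**Example 4.1.** For the joint $t$ distribution with $\nu>0$ degrees of freedom, $1/V\sim\chi^2_\nu/\nu$. Hence
$$a_\star=(q-3)\frac{\nu}{\nu+2},\qquad\eta=\frac{q-3}{q-1}\cdot\frac\nu{\nu+2}.$$
The ratios $(c_0,c_1,c_2)$ are $(3/2,\,25/16,\,19/10)$ for $\nu=4$, and $(3,\,3,\,13/4)$ for the Cauchy distribution. They tend to the normal values $(1,\,5/4,\,3/2)$ as $\nu\to\infty$.

**Example 4.2.** Let $F(t)=\frac12\int_t^\infty f$, and suppose that $0<b_1\le F/f\le b_2$, as in Section 3 of [6]. Integration by parts with the vector fields $z/\|z\|^2$ and $z/\|z\|^4$ gives
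$$1=(np-2)\,E[(F/f)\,r^{-2}],\qquad Er^{-2}=(np-4)\,E[(F/f)\,r^{-4}].$$
Thus $\bar\eta$ is at least $b_1/b_2$ times its normal value $(np-4)/(np-2)$. The same comparison holds for $\eta$. So $\hat\Omega_k$ dominates all of $\mathcal C_k$ as soon as $(1-3/q)\,e_k>b_2/b_1$.

**Example 4.3.** Let the columns of $Z$ be independent spherical $t_\nu$ vectors, with mixing variables $V_1,\dots,V_n$. Then $D$ is distributed as $\sum_iv_i^2V_i^{-1}$ divided by an independent $\chi^2_{q+1}$ variable. Since $E\sum_i v_i^4=3/(n+2)$,
$$\eta=\frac{q-3}{q-1}\Big(1+\frac6{\nu(n+2)}\Big)^{-1}.$$
By Theorems 2.1 and 2.2(i), the critical dimensions for $\mathcal C_1$ and $\mathcal C_2$ are $5n/4+O(1)$ and $3n/2+O(1)$ for each fixed $\nu>0$. Independent Cauchy observations thus have the same critical ratios as normal ones. The larger ratios in Example 4.1 come from the random scale that all columns share.

## 5. Concluding remarks

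When $S$ is singular, the Stein–Haff identity restricts attention to estimators whose block on the null space of $S$ is zero. We have measured the cost of this restriction. Beyond an explicit dimension, it exceeds all that can be gained by choosing $G$, even with knowledge of $\Sigma$.

Some questions remain. Our estimators use the law of $Z$ through the constant $a_\star$, and we do not claim that they are admissible. Theorem 3.1 is asymptotic, and its blocks were chosen to simplify the proof rather than for numerical use. Finally, the symmetric members of $\mathcal C_1$ form a class between $\mathcal C_0$ and $\mathcal C_1$. Theorem 2.1 applies to it, but we have not determined its exact critical ratio in the normal model.

## Appendix

### A.1. The random projector

Write $Z=QW^{1/2}$ with $W=Z^\top Z$. By the invariance in (1.1), $Q$ is uniform on the $p\times n$ semi-orthogonal matrices and independent of $W$. With $M=(Q^\top\Sigma Q)^{-1}$,
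$$P=\Sigma^{1/2}QMQ^\top\Sigma^{1/2},\qquad T=\operatorname{tr}M,\qquad\operatorname{tr}S^+=\operatorname{tr}(MW^{-1}). \tag{A.1}$$
So $P$ is independent of $W$ and has the same law as in the normal model. By Chikuse [3], this is the law of $K_1K_1^\top$, where the orthogonal matrix $K=(K_1\ K_2)$ has density proportional to
$$\det(K_1^\top\Omega K_1)^{-p/2} \tag{A.2}$$
with respect to Haar measure.

**Proof of Lemma 2.1.** Put $A=K_1^\top\Omega K_1$, $B=K_1^\top\Omega K_2$ and $\bar A=K_2^\top\Omega K_2$. Then $T=\operatorname{tr}A$, $\bar T=\operatorname{tr}\bar A$, $\alpha=E\|A\|^2$ and $\beta=E\|B\|^2$. The inequality in (2.3) is the Cauchy–Schwarz inequality.

Let $N$ be the $n\times q$ matrix whose only nonzero entry is a one in position $(i,j)$. Let $\partial_{ij}$ denote differentiation along the plane rotation with $\partial_{ij}K_1=K_2N^\top$ and $\partial_{ij}K_2=-K_1N$. Then
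$$\partial_{ij}A=NB^\top+BN^\top,\qquad\partial_{ij}B=N\bar A-AN,\qquad\partial_{ij}\log\det A=2(A^{-1}B)_{ij}.$$
Haar measure is invariant under this rotation. So, for smooth $g$, (A.2) gives
$$E[\partial_{ij}g]=p\,E[g\,(A^{-1}B)_{ij}].$$
Take $g=(AB)_{ij}$ and sum over $i\le n$ and $j\le q$. The right side sums to $p\beta$. On the left,
$$\sum_{i,j}\partial_{ij}(AB)_{ij}=\sum_{i,j}\big\{(B^\top B)_{jj}+B_{ij}^2+A_{ii}\bar A_{jj}-(A^2)_{ii}\big\}=(n+1)\|B\|^2+T\bar T-q\|A\|^2 .$$
Taking expectations proves the identity in (2.3).

For (2.4), replace $Q$ by $QO$, with $O$ an independent Haar matrix of order $n$. This changes neither $P$ nor the law of the data. By (A.1), $\operatorname{tr}S^+$ becomes $\sum_i\mu_iD_i$. Here the $\mu_i$ are the eigenvalues of $M$, and each $D_i$ has the law of $D$ given $Q$. Since $\mu_i>0$ and $\sum_i\mu_i=T$, the conditional mean is $T\,ED$. By convexity, the conditional second moment is at most $T^2ED^2$. Now use (2.2). □

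### A.2. Least favorable matrices

**Proof of Lemma 2.2.** Fix $\Sigma_0$, and suppose that $\Gamma(\hat\Omega)\ge\rho\,\Gamma_k(\Sigma)$ at every parameter value. Consider the prior
$$\Omega=\lambda\,O\Sigma_0^{-1}O^\top,\qquad\theta\sim N(0,\sigma^2I_p),$$
where $O$ is Haar, $\log\lambda$ is uniform on $[-t,t]$, and $O,\lambda,\theta$ are independent. The classes $\mathcal C_k$ are stable under rotations and changes of scale, so $\Gamma_k(\Sigma)=\lambda^2\Gamma_k(\Sigma_0)$. Hence, with the expectation now including the prior,
$$\rho\,\Gamma_k(\Sigma_0)\le E\big[\lambda^{-2}\{2\langle\hat\Omega,\Omega\rangle-\|\hat\Omega\|^2\}\big]. \tag{A.3}$$

Projecting $\hat\Omega$ on a ball containing the support of $\Omega$ does not decrease the right side. We may therefore assume that the integrand is bounded. As $\sigma\to\infty$, the total variation distance between the laws of $(X,U,\Omega,\lambda)$ and $(\theta,U,\Omega,\lambda)$ tends to zero. In the second vector, $\theta$ is independent of the other components.

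The right side of (A.3) is concave in $\hat\Omega$, so we may average the estimator over this independent variable and then over the orthogonal group. It thus suffices to bound the right side for functions of $U$ alone that satisfy $\hat\Omega(O'U)=O'\hat\Omega(U)O'^\top$ for all orthogonal $O'$.

Such an estimator commutes with every orthogonal map that fixes the columns of $U$. It is therefore the sum of $P\hat\Omega P$ and a multiple of $\bar P$. Consequently $\langle\hat\Omega,\Omega\rangle=\lambda\langle\hat\Omega,\Pi\rangle$, where
$$\Pi=\lambda^{-1}\big(P\Omega P+\bar T\bar P/q\big),\qquad E\|\Pi\|^2=\Lambda(\Sigma_0).$$
The integrand in (A.3) is then $2\lambda^{-1}\langle\hat\Omega,\Pi\rangle-\lambda^{-2}\|\hat\Omega\|^2$, which is at most $\|\Pi\|^2$. This proves the first assertion.

Under (1.2), put $Y=\log(r^2/\lambda)$, so that $\lambda^{-1}=e^Yr^{-2}$. The matrix $\Pi$ is a function of $(O,\Theta)$, the data $U$ are a function of $(O,\Theta,Y)$, and $(r,\lambda)$ is independent of $(O,\Theta)$. Maximizing conditionally on $(O,\Theta,Y)$ bounds the right side of (A.3) by
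$$\Lambda(\Sigma_0)\ E\bigg[\frac{(E[r^{-2}\mid Y])^2}{E[r^{-4}\mid Y]}\bigg].$$
Given $Y$, the law of $r$ is its original law conditioned on $|\log r^2-Y|\le t$. As $t\to\infty$, we have $t-|Y|\to\infty$ in probability. So the ratio, which is at most one, tends to $\bar\eta$ in probability. This proves the second assertion. □

**Proof of Lemma 2.3.** For $\Omega=I_p+\omega uu^\top$, let $y=u^\top Pu$. Then
$$T=n+\omega y,\qquad\bar T=q+\omega(1-y),$$
$$\|P\Omega P\|^2=n+2\omega y+\omega^2y^2,\qquad\|P\Omega\bar P\|^2=\omega^2y(1-y).$$
By (A.2), $y$ has density on $(0,1)$ proportional to
$$y^{n/2-1}(1-y)^{q/2-1}(1+\omega y)^{-p/2}.$$
The last factor is nonincreasing, so $Ey\le n/p$. Hence the continuous function $\omega\mapsto\omega E(1-y)$ starts at zero and is unbounded. Choose $\omega$ so that it equals $xq$. Then $w=\omega Ey$, $\omega=w+xq$ and $s^2=\omega^2\operatorname{Var}y$. The two equalities in (2.9) follow.

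For smooth $g$, the product of the density with $y(1-y)(1+\omega y)g(y)$ vanishes at both endpoints. Integrating its derivative gives
$$E\Big[2y(1-y)(1+\omega y)g'(y)+g(y)\big\{n(1-y)-q(1+\omega)y+2\omega y(1-y)\big\}\Big]=0 .$$
The constant function $g=\omega$ gives $nxq-q(1+\omega)w+2\beta=0$, which is (2.10). The choice $g(y)=y-Ey$ gives
$$\{n+q(1+\omega)\}\operatorname{Var}y=2E[y(1-y)(1+2\omega y-\omega Ey)]\le4(1+\omega)E[y(1-y)].$$
Multiplying by $\omega^2$ yields $s^2\le4\beta/q$. □

### A.3. Unbiased estimates of the gain

**Proof of Proposition 2.1.** Let $\mu$ be the image of Lebesgue measure under $U\mapsto UU^\top$. The assumption says that, for all positive definite $\Omega$,
$$\int\{\operatorname{tr}(\Omega\hat\Omega(s))-g(s)\}\,e^{-\operatorname{tr}(\Omega s)/2}\,\mu(ds)=0 .$$
The integral is holomorphic in the complex symmetric matrices $\Omega$ with positive definite real part. So it also vanishes at $\Omega=I_p+\mathrm iA$ for every real symmetric $A$.

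By Fourier inversion, any smooth compactly supported function $\psi$ on the symmetric matrices is a mixture of the functions $e^{-\operatorname{tr}\{(I_p+\mathrm iA)s\}/2}$, with a rapidly decreasing complex weight. Fubini's theorem gives
$$\int\{2\langle\nabla\psi(s),\hat\Omega(s)\rangle+g(s)\psi(s)\}\,\mu(ds)=0 .$$

Take $\psi(s)=\chi(s)\det(B^\top sB)$, where $B$ is $p\times(n+1)$ and $\chi$ is smooth with compact support. The determinant vanishes on the support of $\mu$. Since $\chi$ is arbitrary,
$$\operatorname{tr}\{\operatorname{adj}(B^\top SB)\,B^\top\hat\Omega B\}=0\quad\text{almost surely}.$$
This holds simultaneously for all rational $B$, and then for all $B$ by continuity. Choosing $B=(H_1\ v)$ with $Sv=0$ gives $\det(L)\,v^\top\hat\Omega v=0$. As $\hat\Omega$ is symmetric, $\bar P\hat\Omega\bar P=0$. □

### A.4. Pooled eigenvalues

**Proof of Lemma 3.1.** Complete $H_1$ uniformly at random to an orthogonal matrix $H=(h_1,\dots,h_p)$. For $i>n$, put $\xi_i=h_i^\top\Omega h_i$ and $l_i=0$. With respect to Lebesgue and Haar measure, $(L,H)$ has density [17]
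$$\pi\propto\prod_{i\le n}l_i^{(q-1)/2}\prod_{i<j\le n}(l_i-l_j)\,\exp\Big(-\frac12\sum_{i\le n}l_i\xi_i\Big). \tag{A.4}$$

*Step 1: ordering.* We use the exchange argument of Sheena and Takemura [16]. For $i<j$, exchanging $h_i$ and $h_j$ divides $\pi$ by $\exp\{(l_i-l_j)(\xi_j-\xi_i)/2\}$. So the arrangement with $\xi_i\le\xi_j$ is at least as likely as the other one.

If $j\le n$, the exchange preserves $P$, which gives $d_i\le d_j$. Taking $i=n$ and summing over $j>n$ gives the second part of (3.2). Clearly $0\le\xi_i\le m$ for $i\le n$.

*Step 2: bounds on the scale.* Let $w_-$ and $w_+$ be the extreme eigenvalues of $W=U^\top\Omega U$. We have $m=\max_v\,v^\top Wv/\|Uv\|^2$, and $\xi_n$ is the value of this ratio at the last right singular vector of $U$. Hence
$$w_-/l_n\le\xi_n\le m\le w_+/l_n. \tag{A.5}$$
The matrix $W$ is standard Wishart and independent of $P$. By [4, Theorem II.13] and [8, Proposition 10.4], for $q\ge4$ and $t\ge1$,
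$$\Pr(w_+>9p)\le e^{-p/2},\qquad\Pr\Big(w_-^{-1/2}\ge\frac{e\sqrt p}{q+1}\,t\Big)\le t^{-q}.$$
So the event $\mathcal A=\{\kappa_-\le w_-,\ w_+\le\kappa_+\}$ has probability tending to one, and $E(n/w_-)^4$ is bounded for large $n$.

By (A.5), $\psi_i\le\kappa_+m/w_-$ for $0\le i\le n$, and $\psi_0\ge\kappa_-m/\kappa_+$ on $\mathcal A$. Both $\kappa_-$ and $\kappa_+$ are of order $n$. This proves $E\psi_0^2\asymp Em^2$.

From now on we condition on $P$ and, by homogeneity, take $m=1$. All bounds will be uniform in $P$ and $\Sigma$.

*Step 3: partial sums.* Let $B_j$ be the sum $A_j$ in (3.1) with every denominator squared. Use $u_1,\dots,u_{n-1},l_n$ as coordinates, condition also on $H$, and write $\partial=\partial/\partial u_j$. By (A.4), the variable $Y_j=A_j-\sum_{i\le j}\xi_i$ satisfies
$$Y_j=2\,\partial\log\pi,\qquad\partial Y_j=-B_j .$$
Each denominator in $B_j$ is the square of a quantity with derivative one, and each numerator is at least one. Hence $|\partial B_j^{-1/2}|\le1$.

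The density vanishes at $u_j=0$ and decays exponentially at infinity. So $EY_j=0$, and therefore $EA_j\le n$.

Put $\zeta=Y_j/\sqrt{B_j}$. By the Cauchy–Schwarz inequality and $B_j\ge l_1^{-2}$, $|\zeta|$ is at most a multiple of $1+l_1$. We may thus integrate by parts to get
$$E\zeta^4=-2E\,\partial(Y_j^3B_j^{-2})\le6E\zeta^2+8E|\zeta|^3 .$$
It follows that $E\zeta^4\le9^4$. Let $\Delta_j=|A_j-\sum_{i\le j}d_i|$. Conditioning on $(L,P)$ and using Jensen's inequality, we find $E[\Delta_j^4/B_j^2]\le9^4$. Consequently
$$\max_{j<n}\Delta_j^2/B_j=O_P(n^{1/2}). \tag{A.6}$$

*Step 4: the cuts.* Let $j$ be the cut attached to a center $i$. Then $l_{i-b+1}-l_{i+b}\le2bu_j$. Keeping in $A_i$ only the $b^2$ pairs of indices from this range gives $A_i\ge b/u_j$. Every denominator in $A_j$ is at least $u_j$, so
$$B_j\le A_j/u_j\le(n+\Delta_j)A_i/b .$$
The sum of the $A_i$ over all centers has mean at most $n^2/b$. Hence $A_i/b=O_P(n^{1/5})$ simultaneously for all centers. With (A.6), this gives $\Delta_j^2\le(n+\Delta_j)\,O_P(n^{7/10})$. Thus $\Delta_j=O_P(n^{17/20})$ simultaneously for all cuts.

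Consecutive cuts $j<j'$ satisfy $2b\le j'-j\le6b$. So $(A_{j'}-A_j)/(j'-j)$ differs from the average of the $d_i$ over that block by $O_P(n^{-1/20})$. The $d_i$ are monotone and lie in $[0,1]$, so their total squared deviation from the block averages is at most $6b$. The indices outside the blocks contribute at most $12b$. On $\mathcal A$, the truncation interval contains $[0,1]$, by (A.5), and truncation does not increase the error. Therefore
$$\frac1n\sum_{i=1}^n(\psi_i-d_i)^2=O_P(n^{-1/10}).$$
The left side is at most $(1+\kappa_+/w_-)^2$, which is uniformly integrable by Step 2. This proves the first part of (3.3).

*Step 5: the null space value.* Since $0\le d_i\le d_n$,
$$(\psi_0-d_n)_+\le\Big\{\frac1n\sum_{i=1}^n(\psi_i-d_i)^2\Big\}^{1/2}+E\big[(\kappa_-/l_n-\xi_n)_+\mid L,P\big].$$
By (A.5), $(\kappa_-/l_n-\xi_n)_+$ vanishes on $\mathcal A$ and is at most $\kappa_-/w_-$ elsewhere. So both terms tend to zero in $L^2$. This proves the second part of (3.3). □

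## References

[1] T. Bodnar, A. Derumigny, N. Parolya, Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices, 2026, arXiv:2612.04254.

[2] D. Chételat, M.T. Wells, Improved multivariate normal mean estimation with unknown covariance when p is greater than n, Ann. Statist. 40 (2012) 3137–3160.

[3] Y. Chikuse, The matrix angular central Gaussian distribution, J. Multivariate Anal. 33 (1990) 265–274.

[4] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

[5] B. Efron, C. Morris, Multivariate empirical Bayes and estimation of covariance matrices, Ann. Statist. 4 (1976) 22–32.

[6] D. Fourdrinier, F. Mezoued, M.T. Wells, Estimation of the inverse scatter matrix of an elliptically symmetric distribution, J. Multivariate Anal. 143 (2016) 32–55.

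[7] L.R. Haff, An identity for the Wishart distribution with applications, J. Multivariate Anal. 9 (1979) 531–544.

[8] N. Halko, P.G. Martinsson, J.A. Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, SIAM Rev. 53 (2011) 217–288.

[9] Y. Konno, Shrinkage estimators for large covariance matrices in multivariate real and complex normal distributions under an invariant quadratic loss, J. Multivariate Anal. 100 (2009) 2237–2253.

[10] T. Kubokawa, A. Inoue, Estimation of covariance and precision matrices under scale-invariant quadratic loss in high dimension, Electron. J. Stat. 8 (2014) 130–158.

[11] T. Kubokawa, M.S. Srivastava, Robust improvement in estimation of a covariance matrix in an elliptically contoured distribution, Ann. Statist. 27 (1999) 600–609.

[12] T. Kubokawa, M.S. Srivastava, Estimation of the precision matrix of a singular Wishart distribution and its application in high-dimensional data, J. Multivariate Anal. 99 (2008) 1906–1928.

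[13] O. Ledoit, S. Péché, Eigenvectors of some large sample covariance matrix ensembles, Probab. Theory Related Fields 151 (2011) 233–264.

[14] O. Ledoit, M. Wolf, Nonlinear shrinkage estimation of large-dimensional covariance matrices, Ann. Statist. 40 (2012) 1024–1060.

[15] Z. Lin, G. Pan, Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators, 2024, arXiv:2404.18173.

[16] Y. Sheena, A. Takemura, Inadmissibility of non-order-preserving orthogonally invariant estimators of the covariance matrix in the case of Stein's loss, J. Multivariate Anal. 41 (1992) 117–131.

[17] M.S. Srivastava, Singular Wishart and multivariate beta distributions, Ann. Statist. 31 (2003) 1537–1560.

[18] C. Stein, Estimation of a covariance matrix, Rietz Lecture, 39th Annual Meeting of the IMS, Atlanta, 1975.

[19] C. Wang, G. Pan, T. Tong, L. Zhu, Shrinkage estimation of large dimensional precision matrix using random matrix theory, Statist. Sinica 25 (2015) 993–1008.
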